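# Discontinuity Corrections Without Known Discontinuities: Optimal Unbiased Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of a randomly smoothed simulator is an averaged classical gradient plus integrals over its discontinuity surfaces. Scheffler et al. [2026] evaluate these integrals when the surfaces are known. Otherwise their estimator has zeroth-order variance at a jump, and they ask whether any first-order estimator can do better and what the lower bound is. We answer both questions. In dimension $n$, with smoothing scale $\sigma$ and an unknown surface of curvature $\kappa\le1/(\sigma\sqrt n)$, we reach accuracy $\varepsilon$, relative to the natural scale of the gradient, with
$$O\big(n\log(1/\varepsilon)+n^2\kappa^2\sigma^2/\varepsilon^2\big)$$
simulator calls instead of $\Theta(n/\varepsilon^2)$. The estimator is unbiased for every measurable function of polynomial growth. For polynomially small $\varepsilon$, we prove a lower bound that matches up to constants. We also determine the optimal variance at a flat jump for every budget, and show that $O(\log(1/\sigma))$ calls keep the variance bounded where several unknown surfaces cross.

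## 1 Introduction

Contacts and switches make simulated objectives discontinuous. Randomized smoothing restores differentiability, but averaging simulator gradients then gives a biased estimate [Suh et al., 2022]. Theorem 1 of Scheffler et al. [2026] expresses the bias as a sum of surface integrals. Evaluating them requires the surfaces, their normals and the jump amplitudes. Without this information, the authors use a zeroth-order residual, whose variance at a jump of height $J$ is of order $nJ^2/(N\sigma^2)$ for $N$ samples. They leave open whether this can be improved, and whether the surfaces can be located during estimation.

Other approaches face the same restriction. Boundary terms have been computed from explicit geometry or branch conditions [Lee et al., 2018, Belhe et al., 2025], by root-finding on guard functions [Lakshtanov, 2026], and by rerunning a solver with a switch flipped [Gao et al., 2026]. These methods inspect the program. Methods that only call it revert to zeroth-order estimates near a jump [Suh et al., 2022, Onoda et al., 2026].

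We remove the need to know the surface and determine what this costs. Several ingredients have precedents:

- Locating singularities adaptively is classical in quadrature [Plaskota and Wasilkowski, 2005], and Belhe et al. [2025] do so by bisection in rendering. In fixed dimension, Cornelissen et al. [2025] obtain tight query bounds for the related problem of convex volume.
- Bisection followed by normal estimation is used in decision-based attacks [Chen et al., 2020].
- The cost $n\log(1/\varepsilon)$ of learning a halfspace through the origin is known [Kulkarni et al., 1993, Chen et al., 2017]. Diakonikolas et al. [2024] treat general halfspaces with noise.

Our main contribution is the curvature term $n^2\kappa^2\sigma^2/\varepsilon^2$, as both an upper and a lower bound. The upper bound has no logarithmic loss, is uniform in the position of the surface, and preserves exact unbiasedness. To our knowledge, neither bound was known.

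Section 2 recalls the corrected formula and fixes the query model. Section 3 presents the main theorem and its estimator. Section 4 treats single and simultaneous contact events as $\sigma\to0$, and Section 5 concludes. Proofs are in the appendices.

## 2 Background

### 2.1 Randomized smoothing

Let $n\ge2$. Call $f:\mathbb R^n\to\mathbb R$ *admissible* if it is measurable and $|f|$ is bounded by a polynomial. With $p$ the density of $\mathcal N(0,\sigma^2I_n)$ and $u\sim\mathcal N(0,I_n)$,
$$f_p(x)=\mathbb E[f(x+\sigma u)],\qquad \nabla f_p(x)=\sigma^{-1}\,\mathbb E[u\,f(x+\sigma u)].\tag{1}$$
We write $\mathrm{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$, and $\phi,\Phi$ for the standard normal density and distribution function. The letters $c,C$ denote positive absolute constants that may change between lines.

### 2.2 Corrected first-order bundled gradient (CFoBG)

Let $f$ be piecewise $\mathcal C^1$, with finitely many discontinuity surfaces $\Sigma_i$, surface measures $\xi_i$ and vector jumps $s_f^{\Sigma_i}$. Under integrability conditions, Scheffler et al. [2026, Theorem 1] give
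$$\nabla f_p(x)=\mathbb E[\nabla f(x+\sigma u)]+\sum_i\int_{\Sigma_i}p(z-x)\,s_f^{\Sigma_i}(z)\,\mathrm d\xi_i(z).\tag{2}$$
For unknown surfaces, their CFoBG estimator uses $2N$ calls. By their Propositions 2 and 3, its variance as $\sigma\to0$ is $O(\sigma^4/N)$ at $\mathcal C^3$ points, and
$$\Big(\frac n4-\frac1{2\pi}+o(1)\Big)\frac{J^2}{N\sigma^2}\tag{3}$$
on a single surface with jump $J$.

### 2.3 Query model

A *query* at $y$ returns $f(y)$ and a vector $\nabla f(y)$, the gradient of the piece active at $y$. Our unbiasedness statements hold whatever vector is returned. An estimator may choose its queries randomly and adaptively, and has no other access to $f$. Upper bounds count queries on every run. Lower bounds apply to their expected number.

## 3 Method

We replace the unknown surface in (2) by a hyperplane found through queries, and then sample where the two may disagree.

### 3.1 Gradient correction via a located surface

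Set $F(u)=f(x+\sigma u)-f(x)-\sigma\nabla f(x)\cdot u$. Given a unit vector $\hat\nu$ and scalars $\hat J,t_0$, define
$$r(u)=F(u)-\hat J\,\mathbf 1\{\hat\nu\cdot u>t_0\}.$$
Since $\mathbb E[uu^\top]=I_n$ and $\mathbb E[u\mathbf 1\{\hat\nu\cdot u>t_0\}]=\phi(t_0)\hat\nu$, equation (1) gives, for every admissible $f$,
$$\nabla f_p(x)=\nabla f(x)+\underbrace{\frac{\hat J\phi(t_0)}{\sigma}\,\hat\nu}_{\text{surface term of (2) for the hyperplane}}+\underbrace{\frac1\sigma\,\mathbb E[u\,r(u)]}_{\text{residual}}.\tag{4}$$
This is a control-variate identity. The difficulty is to make its last term cheap to estimate.

Let $\mathcal F_\kappa(x)$ be the class of functions equal to $f_+$ on a measurable set $\Omega\not\ni x$ and to $f_-$ elsewhere, where:

1. $\{\psi>0\}\subseteq\Omega\subseteq\{\psi\ge0\}$ for a guard function $\psi$ with $\|\nabla\psi(x)\|=1$ and $\kappa$-Lipschitz gradient;
2. $f_\pm$ are $\mathcal C^1$, $J:=f_+(x)-f_-(x)\ne0$, and $\|\nabla f_\pm(y)-\nabla f_-(x)\|\le\kappa|J|$ for all $y$.

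Thus $1/\kappa$ is the length scale on which $f$ resembles an affine function plus a flat step. No convexity is assumed, and the surface may lie at any distance from $x$. We measure errors in units of $|J|/\sigma$, the order of the correction on the surface.

**Theorem 1.** *Let $0<\varepsilon\le1/8$ and $\kappa\sigma\sqrt n\le1$, and set*
$$Q^\star=n\log\frac1\varepsilon+\frac{n^2\kappa^2\sigma^2}{\varepsilon^2}.$$

*(a) There is an estimator, depending only on $(n,x,\sigma,\kappa,\varepsilon)$, that makes at most $CQ^\star$ queries, is unbiased for every admissible $f$, and has variance at most $\varepsilon^2J^2/\sigma^2$ for every $f\in\mathcal F_\kappa(x)$.*

*(b) Let $\gamma\ge1$ be an integer with $\kappa\sigma\sqrt n/\varepsilon\le n^\gamma$. This holds in particular if $\varepsilon\ge n^{-\gamma}$. Every estimator, biased or not, with mean squared error at most $\varepsilon^2J^2/\sigma^2$ on $\mathcal F_\kappa(x)$ makes at least $c_\gamma Q^\star$ expected queries on some member of this class. Here $c_\gamma>0$ depends only on $\gamma$.*

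By (3), CFoBG needs order $n/\varepsilon^2$ queries even when $\kappa=0$. Part (a) is proved in Appendix A and part (b) in Appendix C.

### 3.2 LFoBG estimator

The Located First-order Bundled Gradient (LFoBG) takes a resolution $0<\delta\le10^{-3}$ and a sample size $M$. Put
$$\Lambda=\big\lceil\sqrt{8\ln(1/\delta)}\big\rceil,\qquad B=\lceil\log_2(1/\delta)\rceil,\qquad \eta=\frac{2^{-B}}{8n^2},\qquad \rho=\frac{\eta}{2n}.$$
Let $e_1,\dots,e_n$ be the standard basis. To *abstain* means to set $(\hat J,\hat\nu,t_0)=(0,e_1,0)$ and go to Stage 5.

1. **Probe.** If $4\delta\Lambda\sqrt n\le1$ (case A), query $F$ at $\pm j\sqrt n\,e_i$ for $i\le n$ and integers $1\le j\le4\Lambda$. Otherwise (case B), draw $\lceil\delta^{-2}\rceil$ standard Gaussian points and query those of norm at most $\sqrt n+\Lambda$. Let $2\tau$ be the largest $|F|$ observed, or zero if there is none. Abstain if $\tau=0$. Call a point *marked* if $|F|>\tau$ there, and let $u^\circ$ be a marked probe of least norm.

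2. **Bracket.** Bisect $[0,u^\circ]$ exactly $\lceil\log_2(32\Lambda\sqrt n/(\rho\eta))\rceil$ times, keeping an unmarked endpoint $z$ and a marked endpoint $z'$. Then $\|z-z'\|\le\rho\eta/8$. Set $\hat J=F(z')-F(z)$, and abstain unless $\tau\le|\hat J|\le4\tau$.

3. **Orient.** Obtain $\hat\nu$ from the search in Lemma 1, answering a question $y$ by whether $z+\rho y$ is marked.

4. **Calibrate.** Draw a standard Gaussian $v'$ in $\hat\nu^\perp$. If $\|v'\|>\sqrt n+\Lambda$, set $t_0=0$. Otherwise bisect $[-\Lambda,\Lambda]$ to length at most $\delta$. At each midpoint $s$, keep the lower half if $v'+s\hat\nu$ is marked and the upper half if not. Let $t_0$ be the final midpoint.

5. **Correct.** Let $c_\delta(t)=\delta/(\pi(\delta^2+t^2))$. Define a defensive mixture [Hesterberg, 1995] and its weight by
$$q(t)=\tfrac12\phi(t)+\tfrac14c_\delta(t-t_0)+\tfrac14c_\delta(t+t_0),\qquad w=\phi/q\le2.$$
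Draw $u_i=v_i+t_i\hat\nu$, with $v_i$ standard Gaussian in $\hat\nu^\perp$ and $t_i\sim q$, all independent. Return
$$\widehat\nabla=\nabla f(x)+\frac{\hat J\phi(t_0)}\sigma\hat\nu+\frac1{M\sigma}\sum_{i=1}^Mw(t_i)\,u_i\,\frac{r(u_i)-r(-u_i)}2.\tag{5}$$

### 3.3 Further analysis

**Behavior near discontinuities.** LFoBG makes at most $Cn\log(1/\delta)+2M$ queries. On $\mathcal F_\kappa(x)$, taking $\delta=\kappa\sigma\sqrt n\in(0,10^{-3}]$ gives
$$\mathrm{Var}(\widehat\nabla)\le Cn^2\kappa^2J^2/M$$
(Propositions 1 and 2). The factor $\sigma^{-2}$ in (3) has disappeared. At smooth points, LFoBG with fixed $\delta$ keeps the rate $O(\sigma^4/M)$ of CFoBG (Proposition 3).

**Why calibration matters.** In rescaled coordinates, a tangent plane can miss the surface by $\kappa\sigma n$ at a typical Gaussian point. The fluctuations of this error are only $O(\kappa\sigma\sqrt n)$. Stage 4 removes its common part by measuring the offset on one typical line.

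**Distant surfaces.** Stages 1–4 query $f$ only within distance $5\sigma\Lambda\sqrt n$ of $x$. Add any admissible $\Delta$ that vanishes on this ball. Only Stage 5 changes, and it is linear in $\Delta$, so the standard deviation grows by at most $\big(2\mathbb E[\|u\|^2\Delta(x+\sigma u)^2]/(M\sigma^2)\big)^{1/2}$.

## 4 Applications to contact events

### 4.1 A single event

We now consider the setting of (3). Say that an admissible $f$ has a *simple jump* at $x$ if it has one-sided limits at $x$, differing by $J>0$, on the two sides of a $\mathcal C^1$ hypersurface through $x$. The *flat steps* $\mathbf 1\{\nu\cdot(y-x)>0\}$, with $\|\nu\|=1$, are examples with $J=1$. Let $\mu_n=\mathbb E\|u\|$, so that $n-1\le\mu_n^2\le n$.

**Theorem 2.** *(a) Suppose an estimator makes at most $Q$ expected queries on each flat step. For every $\sigma$, its mean squared error on some flat step is at least $4^{-Q/(n-1)}/(4\pi\sigma^2)$. If it is unbiased on flat steps, then on some flat step*
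$$\sigma^2\,\mathrm{Var}\ge\frac{\mu_n^2}{4Q}-\frac1{2\pi}.$$

*(b) For every integer $Q\ge2$ there is an estimator with at most $Q$ queries, unbiased for all admissible functions, such that at every simple jump*
$$\limsup_{\sigma\to0}\frac{\sigma^2\,\mathrm{Var}}{J^2}\le\begin{cases}\dfrac{\mu_n^2}{4(Q-1)}-\dfrac1{2\pi},&Q\le n+1,\\[2mm] C\,4^{-Q/(n-1)},&Q>n+1.\end{cases}$$

For $Q\le n+1$, the two bounds differ by one query. In particular, for $1\ll Q\ll n$, the best possible gain over CFoBG is a factor $2+o(1)$. For larger $Q$, the bounds agree up to an absolute constant, and the optimal variance falls exponentially.

### 4.2 Simultaneous events

Say that an admissible $f$ has a *$\varsigma$-transversal corner* at $x$ if the following holds near $x$. There are guards $\psi_1,\dots,\psi_K$, with $K\le n$, that vanish at $x$ and have Lipschitz gradients. Their gradients at $x$ are unit vectors forming a matrix with least singular value at least $\varsigma>0$. There are Lipschitz pieces $f_s$, $s\in\{\pm1\}^K$, and each value $f(y)$ equals $f_s(y)$ for some $s$ with $s_i\psi_i(y)\ge0$ for all $i$.

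**Theorem 3.** *For $\sigma\le10^{-3}$, there is an estimator depending only on $(n,x,\varsigma,\sigma,M)$ that makes at most $C_{n,\varsigma}\log(1/\sigma)+M$ queries and is unbiased for all admissible functions. At every $\varsigma$-transversal corner, its variance is $O(1/M)$ as $\sigma\to0$, with a constant depending only on $f$, $n$ and $\varsigma$.*

The logarithm is necessary. By Theorem 2(a), keeping the error bounded over all flat steps takes $(n-1)\log_2(1/\sigma)-O(1)$ queries.

## 5 Conclusion

The correction in (2) can be estimated from simulator calls alone, without bias and without a $\sigma^{-2}$ blow-up in variance. For one surface, the optimal cost is a logarithmic price for locating it plus a Monte Carlo price for its curvature.

**Limitations and future work.** Theorem 1 needs an upper bound on $\kappa$, and its lower bound does not settle fixed $n$ with $\varepsilon\to0$. The constant in Theorem 3 grows rapidly with $n$, and the sharp cost of corners remains open. We count queries rather than arithmetic operations, and report no experiments.

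## A Proofs for Section 3.2

**Setting.** Let $u=v+t\hat\nu$, with $v\perp\hat\nu$, be a standard Gaussian vector independent of Stages 1–4. These stages query only the ball $\mathcal B$ of radius $5\Lambda\sqrt n$ around $0$. The condition $\delta\le10^{-3}$ gives $\delta\Lambda\le1/100$ and $\delta\Lambda^2\le1/4$.

By Gaussian concentration, each of the events $\|u\|>\sqrt n+\Lambda$, $\|v'\|>\sqrt n+\Lambda$ and $|t|>\Lambda$ has probability at most $e^{-\Lambda^2/2}\le\delta^4$. Since $\mathbb E\|u\|^4\le2n^2$,
$$\mathbb P(E)\le2\delta^4\quad\Longrightarrow\quad\mathbb E[\|u\|^2\mathbf 1_E]\le2n\delta^2.\tag{6}$$

**Lemma 1.** *Let $a$ be a unit vector, $B\ge1$ an integer and $\eta=2^{-B}/(8n^2)$. Suppose each question $y\in[-1,1]^n$ is answered by a bit that equals $\mathbf 1\{a\cdot y>0\}$ whenever $|a\cdot y|>\eta$. Then $n+(n-1)(B+2)$ questions suffice to find a unit vector $\hat\nu$ with $\|\hat\nu-a\|\le5\cdot2^{-B}$. For arbitrary answers, the search still returns a unit vector within this budget.*

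*Proof.* Ask each $e_i$, and reverse the coordinates whose answer is $0$. Then $a_i\ge-\eta$ for all $i$. The positive part $a^+$ satisfies $\|a^+-a\|_1\le n\eta$ and $A:=\|a^+\|_1\ge1/2$. Put $\alpha=na^+/A$ and $S_j=\sum_{i\le j}\alpha_i$, so that $0=S_0\le\dots\le S_n=n$.

For $s\in[0,n]$, the question $y=\sum_{i\le j}e_i-(s/n)\sum_{i\le n}e_i$ has $a^+\cdot y=(A/n)(S_j-s)$. It therefore compares $S_j$ with $s$ correctly unless $|S_j-s|\le\eta':=2n(n+1)\eta$. Note that $\eta'\le2^{-B-1}$.

Start a pointer at $l=0$. For $j=1,\dots,n-1$ in turn, increment $l$ as long as $l<n-1$ and the answer reports $S_j>l+1$. The whole sweep receives at most $n-1$ answers of each kind. By monotonicity, $S_j\in[l-\eta',l+1+\eta']$ when index $j$ finishes. Bisecting this $[l,l+1]$ a further $B$ times gives a midpoint $\hat S_j$ within $2^{-B}$ of $S_j$.

Set $\hat S_0=0$, $\hat S_n=n$ and $\hat\alpha_j=\hat S_j-\hat S_{j-1}$. The entries of $\hat\alpha$ sum to $n$, so $\hat\nu=\hat\alpha/\|\hat\alpha\|$ is always defined. We have $\|\hat\alpha-\alpha\|\le2\sqrt n\,2^{-B}$ and $\|\alpha\|\ge\sqrt n$. Two uses of $\big\|y'/\|y'\|-y/\|y\|\big\|\le2\|y'-y\|/\|y\|$ give $\|\hat\nu-a\|\le4\cdot2^{-B}+2n\eta\le5\cdot2^{-B}$. □

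**Lemma 2.** *If $t\sim\mathcal N(0,1)$ is independent of $(v,t_0,Y)$ and $Y\ge1$, then for every $\delta>0$,*
$$\mathbb E\big[w(t)(\|v\|^2+t^2)\mathbf 1\{|t-t_0|\le\delta(1+t^2)Y\}\big]\le C\delta^2\,\mathbb E[(1+\|v\|^2)Y^3].$$

*Proof.* Fix $(v,t_0,Y)$ and let $L_j=1+(j+1)^2$. Within $j\le|t|<j+1$, the indicated set has length at most $2\delta L_jY$. On it,
$$1/q(t)\le4\pi\big(\delta+(t-t_0)^2/\delta\big)\le8\pi\delta L_j^2Y^2 .$$
The integral in $t$ is thus at most $16\pi\delta^2Y^3(1+\|v\|^2)\sum_{j\ge0}L_j^4\phi(j)^2$. □

**Proposition 1** (Cost and unbiasedness). *LFoBG makes at most $Cn\log(1/\delta)+2M$ queries. For every admissible $f$ it is unbiased, and*
$$M\sigma^2\,\mathrm{Var}(\widehat\nabla)\le\mathbb E\Big[w(t)\|u\|^2\Big(\frac{r(u)-r(-u)}2\Big)^2\Big]\le\mathbb E\big[w(t)\|u\|^2r(u)^2\big].\tag{7}$$

*Proof.* Stage 1 uses $8n\Lambda$ queries in case A and at most $\lceil\delta^{-2}\rceil\le16n\Lambda^2$ in case B. Stages 2 and 4 use $O(\log(n/\delta))$, and Stage 3 uses at most $n(B+3)$.

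Given Stages 1–4, the summands in (5) are i.i.d. with mean $\mathbb E[ur(u)]$. By (4), the conditional mean of $\widehat\nabla$ is $\nabla f_p(x)$. Second moments are finite because $F$ is bounded on $\mathcal B$ and $w\le2$. The variance is therefore the expected conditional variance, which gives the first bound. The second holds because $w$ is even. □

**Proposition 2** (Variance near a discontinuity). *If $f\in\mathcal F_\kappa(x)$ and $\kappa\sigma\sqrt n\le\delta$, then $\mathrm{Var}(\widehat\nabla)\le Cn\delta^2J^2/(M\sigma^2)$.*

*Proof.* The estimator commutes with scaling of $f$, so take $|J|=1$. Replace $\psi$ by $u\mapsto\psi(x+\sigma u)/\sigma$, and rescale $\Omega$ accordingly. Put $k=\kappa\sigma\le\delta/\sqrt n$, $b=\psi(0)\le0$ and $\nu=\nabla\psi(0)$. Then $\nabla\psi$ and both branches of $F$ are $k$-Lipschitz, and
$$|\psi(y)-b-\nu\cdot y|\le k\|y\|^2/2,\qquad|F(y)-J\mathbf 1_\Omega(y)|\le k\|y\|.\tag{8}$$
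On $\mathcal B$ we have $k\|y\|\le1/20$. In case A we also have $kn\le1/(4\Lambda)$. Choosing $i$ with $|\nu_i|\ge1/\sqrt n$ and the appropriate sign then gives
$$\psi(\pm j\sqrt n\,e_i)\ge b+j-kj^2n/2\ge b+j/2\qquad(1\le j\le4\Lambda).\tag{9}$$
Let $D$ be the event that some queried probe lies in $\Omega$. We bound the last term of (7) by $Cn\delta^2$, separately on $D^c$ and on $D$.

*Step 1: a missed surface.* On $D^c$ we have $\tau\le1/40$. If exactly one of $z,z'$ lies in $\Omega$, then $|F(z')-F(z)|\ge0.9>4\tau$ and the estimator abstains. Otherwise $|\hat J|\le k\|z-z'\|\le\delta$. In all cases $|r(u)|\le\mathbf 1_\Omega(u)+k\|u\|+\delta$, so it suffices to show
$$\mathbb P(D^c)\,\mathbb E[\|u\|^2\mathbf 1_\Omega(u)]\le Cn\delta^2.\tag{10}$$

In case A, $D^c$ and (9) force $b\le-2\Lambda$. Any $u\in\Omega$ with $\|u\|\le\sqrt n+\Lambda$ then has $\nu\cdot u\ge2\Lambda-k(n+\Lambda^2)\ge\Lambda$. Hence $\mathbb P(u\in\Omega)\le2\delta^4$, and (6) applies.

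In case B, $\sqrt n>1/(4\delta\Lambda)\ge\Lambda$. Let $\alpha=\mathbb P(u\in\Omega,\ \|u\|\le\sqrt n+\Lambda)$. By (6), the left side of (10) is at most $4n\alpha(1-\alpha)^{\lceil\delta^{-2}\rceil}+2n\delta^2\le6n\delta^2$.

*Step 2: the normal and the amplitude.* From now on we work on $D$. Then $2\tau\in[0.95,1.05]$, so a point of $\mathcal B$ is marked exactly when it lies in $\Omega$. Also $|\hat J|\in[0.9,1.1]$, so the estimator does not abstain.

The segment $[z,z']$ contains a zero of $\psi$, and $\|\nabla\psi-\nu\|\le1/20$ on $\mathcal B$. For $y\in[-1,1]^n$, it follows that
$$|\psi(z+\rho y)-\rho\nabla\psi(z)\cdot y|\le\rho\eta/4+k\rho^2n/2\le\rho\eta/2.\tag{11}$$
Lemma 1 therefore applies to $a=\nabla\psi(z)/\|\nabla\psi(z)\|$, and $\|a-\nu\|\le2k\|z\|$. With $\Theta=1+\|u^\circ\|/\sqrt n\le5\Lambda$, this and (8) give
$$\|\hat\nu-\nu\|\le5\delta\Theta\le1/4,\qquad|\hat J-J|\le2\delta\Theta.\tag{12}$$

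The factor $\Theta$ is large only when the surface is far away. Precisely, for $y=v+t\hat\nu$ with $v\perp\hat\nu$,
$$\psi(y)\ge0\quad\Longrightarrow\quad\Theta\le C(1+t^2)(1+\|v\|^2/n).\tag{13}$$
In case B this holds because $\Theta\le3$. In case A, (9) and the minimality of $u^\circ$ give $\Theta\le2+2|b|$. Moreover, $25\delta\Lambda\le7/\sqrt n$, so (8) and (12) give
$$|b|\le\nu\cdot y+k\|y\|^2/2\le|t|+7\|y\|/\sqrt n+\|y\|^2/n.$$
This proves (13).

*Step 3: the offset.* Let $H=\{y:\hat\nu\cdot y>t_0\}$. Suppose that $\|v'\|\le\sqrt n+\Lambda$, that $|t|\le\Lambda$, and that $u\in\Omega\triangle H$. On $[-\Lambda,\Lambda]$, the derivative of $s\mapsto\psi(v'+s\hat\nu)$ is at least $1-\frac14-\frac1{20}\ge\frac12$.

If $t>t_0+\delta$, the final upper endpoint in Stage 4 is below $t\le\Lambda$, so it was queried and marked. Thus $\psi(v'+t\hat\nu)\ge(t-t_0-\delta)/2$, whereas $\psi(u)\le0$. Symmetrically, if $t<t_0-\delta$, then $\psi(v'+t\hat\nu)\le-(t_0-t-\delta)/2$, whereas $\psi(u)\ge0$. In both cases (13) applies to one of the two points, and
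$$|t-t_0|\le\delta+2|\psi(v+t\hat\nu)-\psi(v'+t\hat\nu)|\le\delta+2|\psi(v)-\psi(v')|+2k|t|\,\|v-v'\|.$$
Hence, whether or not $|t-t_0|>\delta$, we have $|t-t_0|\le\delta(1+t^2)Y$, where
$$Y=C(1+X)\Big(1+\frac{\|v\|^2+\|v'\|^2}n\Big),\qquad X=\frac{|\psi(v)-\psi(v')|}{\delta\Theta}.$$

Given Stages 1–3, $v$ and $v'$ are independent standard Gaussians in $\hat\nu^\perp$. For such vectors, the Maurey–Pisier inequality [Pisier, 1986] states that $\mathbb E|h(v)-h(v')|^m\le C_m\mathbb E\|\nabla h(v)\|^m$ for $\mathcal C^1$ functions $h$ and $m\ge1$, with $C_m$ independent of the dimension. By (12), the gradient of $\psi$ along $\hat\nu^\perp$ has norm at most $5\delta\Theta+\delta\|v\|/\sqrt n$. Each fixed moment of $X$, and hence of $Y$, is therefore bounded by an absolute constant. Lemma 2, with (6) for the two excluded events, yields
$$\mathbb E[\mathbf 1_D\,w(t)\|u\|^2\mathbf 1_{\Omega\triangle H}(u)]\le Cn\delta^2.\tag{14}$$

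*Step 4: the residual.* Write
$$r=(F-J\mathbf 1_\Omega)+(J-\hat J)\mathbf 1_\Omega+\hat J(\mathbf 1_\Omega-\mathbf 1_H).$$
On $D$, each term contributes at most $Cn\delta^2$ to (7): the first by (8), the second by (12) and (13), and the third by (14). □

*Proof of Theorem 1(a).* Take $\delta=\max(\varepsilon,\kappa\sigma\sqrt n)$ and $M=\lceil Cn\delta^2/\varepsilon^2\rceil$. If $\delta\le10^{-3}$, apply Propositions 1 and 2. Otherwise abstain immediately. Then (7) and (8) bound the variance by $CnJ^2/(M\sigma^2)$, which suffices because $\delta$ is bounded below. □

**Proposition 3** (Variance away from discontinuities). *Fix $\delta$. If $f$ is admissible and $\mathcal C^3$ near $x$, then $\mathrm{Var}(\widehat\nabla)=O(\sigma^4/M)$ as $\sigma\to0$.*

*Proof.* For $\sigma\|u\|$ below a fixed radius, $F(u)=\sigma^2P(u)+O(\sigma^3\|u\|^3)$ with $P$ a quadratic form. Suppose the estimator does not abstain. Then $z=\alpha u^\circ$ and $z'=\alpha'u^\circ$, with $\alpha,\alpha'\in[0,1]$ and $|\alpha-\alpha'|\le1/8$. Since $|F(u^\circ)|\le2\tau\le2|\hat J|$,
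$$|\hat J|\le\tfrac14\sigma^2|P(u^\circ)|+O(\sigma^3)\le\tfrac12|\hat J|+O(\sigma^3).$$
So $\hat J=O(\sigma^3)$ on every run, and $r(u)-r(-u)=O(\sigma^3(1+\|u\|^3))$ in the Taylor region. Its complement contributes an exponentially small amount to the first bound in (7). □

## B Proofs for Section 4.1

**Setting.** For the lower bounds, draw $g\sim\mathcal N(0,I_n)$ and use the flat step with $\nu=g/\|g\|$. Gradients vanish, so each query reveals one bit. Let $\mathcal T$ consist of the estimator's random seed and all answers, and put $R=\mathbb E\|\mathbb E[\nu\mid\mathcal T]\|^2$. The constant $2/\pi$ below is familiar from one-bit estimation [Kipnis and Duchi, 2022]. The second inequality is a bit-counting argument in the spirit of Kulkarni et al. [1993].

**Lemma 3.** *We have $R\le2Q/(\pi\mu_n^2)$ and $1-R\ge\frac12\,4^{-Q/(n-1)}$.*

*Proof. First inequality.* Condition on the seed and the previous answers. Then $g$ is a Gaussian restricted to a convex cone. Let $E$ be the event that the next answer is $1$, and $\alpha$ its probability. If $\alpha\in\{0,1\}$, the conditional mean of $g$ does not change. Otherwise its expected squared change is $\|\mathrm{Cov}(g,\mathbf 1_E)\|^2/(\alpha(1-\alpha))$.

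Fix a unit vector $a$. Marginals of log-concave functions are log-concave [Prékopa, 1973], so the density of $a\cdot g$ is $\phi$ times a log-concave function. Any such law is that of $T(Z)$, with $Z\sim\mathcal N(0,1)$ and $T$ nondecreasing and 1-Lipschitz [Caffarelli, 2000]. Choose $s$ with $\mathbb P(Z>s)=\alpha$. Then
$$\mathrm{Cov}(a\cdot g,\mathbf 1_E)\le\mathrm{Cov}(T(Z),\mathbf 1_{Z>s})\le\mathrm{Cov}(Z,\mathbf 1_{Z>s})=\phi(s).$$
The first step holds because an upper tail maximizes the covariance among events of probability $\alpha$. The second holds because $Z-T(Z)$ is nondecreasing in $Z$.

Comparing the Gaussian measures of a centered square and its circumscribed disc gives $(1-2\alpha)^2\le1-e^{-s^2}$. Equivalently, $\phi(s)^2\le\frac2\pi\alpha(1-\alpha)$. Each query thus contributes at most $2/\pi$, and orthogonality of martingale increments gives $\mathbb E\|\mathbb E[g\mid\mathcal T]\|^2\le2Q/\pi$. Finally, $\|g\|$ is independent of $(\nu,\mathcal T)$, so $\mathbb E[g\mid\mathcal T]=\mu_n\mathbb E[\nu\mid\mathcal T]$.

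*Second inequality.* An open ball of radius $s\le1$ meets the unit sphere within a cap of angular radius $\arcsin s$. This cap has normalized measure at most $s^{n-1}/2$, because
$$\int_0^s\frac{y^{n-2}\,\mathrm dy}{\sqrt{1-y^2}}\le s^{n-1}\int_0^1\frac{y^{n-2}\,\mathrm dy}{\sqrt{1-y^2}}.$$
For a fixed seed, the leaves of the decision tree partition the sphere up to a null set. In a leaf of measure $\alpha$, at least half the mass is therefore at distance at least $\alpha^{1/(n-1)}$ from the centroid. Hence $1-R\ge\frac12\mathbb E[\alpha^{2/(n-1)}]$, where $\alpha$ is now the measure of the leaf reached. Kraft's inequality gives $\mathbb E\log_2(1/\alpha)\le Q$, and Jensen's inequality concludes. □

*Proof of Theorem 2(a).* The target is $\nu/(\sqrt{2\pi}\sigma)$. Let $G$ be the output multiplied by $\sqrt{2\pi}\sigma$. Then $\mathbb E\|G-\nu\|^2\ge1-R$. If $\mathbb E[G\mid\nu]=\nu$ and $\mathbb E\|G\|^2<\infty$, then
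$$1=\mathbb E[G\cdot\nu]=\mathbb E\big[G\cdot\mathbb E[\nu\mid\mathcal T]\big]\le(R\,\mathbb E\|G\|^2)^{1/2}.$$
The average variance of $G$ is thus at least $1/R-1$. Lemma 3 gives both claims. □

*Proof of Theorem 2(b).* Write $F_\sigma(u)=f(x+\sigma u)$. At a simple jump with normal $\nu$, $F_\sigma$ converges to $F_0=a_-+J\mathbf 1\{\nu\cdot u>0\}$, uniformly on compact sets disjoint from $\nu^\perp$. A single polynomial dominates all $|F_\sigma|$ with $\sigma\le1$.

*Small budgets.* We use orthogonal directions, as in Choromanski et al. [2018]. Let $m=Q-1\le n$. Draw a uniform orthonormal frame $\omega_1,\dots,\omega_m$ and an independent radius $\varrho\sim\chi_{n+1}$. Return
$$\frac{\mu_n}{m\sigma}\sum_{i=1}^m\omega_i\big(F_\sigma(\varrho\omega_i)-\bar F\big),\qquad\bar F=\frac{F_\sigma(\varrho\omega_1)+F_\sigma(-\varrho\omega_1)}2 .$$
The law $\chi_{n+1}$ is the size-biased law of $\|u\|$, and $\mathbb E[\omega_i\bar F]=0$ by the symmetry $\omega_i\mapsto-\omega_i$. The estimator is therefore unbiased by (1). Multiplied by $\sigma$, it converges in $L^2$ to $\frac{\mu_nJ}{2m}\sum_i\omega_i\,\mathrm{sgn}(\nu\cdot\omega_i)$. This limit has squared norm $\mu_n^2J^2/(4m)$ and mean $J\nu/\sqrt{2\pi}$, which proves the first bound. Taking $m=n$ also covers $n+1<Q<7n$, after adjusting $C$.

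*Large budgets.* For $Q\ge7n$, let $B=\lfloor(Q-5n)/(n-1)\rfloor$ and $\delta=2^{-B}\le2^{11-Q/(n-1)}$. Query $F_\sigma(\pm\omega)$ for a uniform unit vector $\omega$. Let $\bar F$ be their mean and $\hat J$ their absolute difference. Run Lemma 1 with the bits $\mathbf 1\{F_\sigma(y)>\bar F\}$. Then run Stage 5 with $t_0=0$ and $M=n$, using $F_\sigma$ for $F$ and $0$ for $\nabla f(x)$. This takes at most $5n+(n-1)B\le Q$ queries. Unbiasedness and (7) follow as before, and $r$ may be replaced by $r-a_-$ in (7).

For almost every $\omega$, we have $\hat J\to J$, and Lemma 1 gives $\|\hat\nu-\nu\|\le5\delta$ for all small $\sigma$. Write
$$r-a_-=(F_\sigma-F_0)+(J-\hat J)\mathbf 1_{t>0}+J(\mathbf 1_{\nu\cdot u>0}-\mathbf 1_{t>0}).$$
By dominated convergence, the first two terms and the event $\|\hat\nu-\nu\|>5\delta$ contribute $o(1)$ to (7). Outside that event, the last term is nonzero only if
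$$|t|\le|(\hat\nu-\nu)\cdot u|\le\delta(1+t^2)Y,\qquad Y=5+|(\hat\nu-\nu)\cdot v|/\delta.$$
This $Y$ has bounded moments, so Lemma 2 gives $\limsup\sigma^2\mathrm{Var}\le CJ^2\delta^2$. □

## C Proof of Theorem 1(b)

**Setting.** Let $d=n-1$ and $k=\kappa\sigma$. We hide a small tilt of the surface behind a random polynomial. Fix integers $m\ge1$ and $N\ge d$, and put $\ell=2m+1$ and $\lambda=d/N$. Let $\theta\in\mathbb R^d$ and $W\in(\mathbb R^d)^{\otimes\ell}$ have independent standard Gaussian entries, and define
$$P(\omega)=\sqrt\lambda\,\theta\cdot\omega+\langle W,\omega^{\otimes\ell}\rangle .$$
The next proof is a vector-valued version of the Schur-product method for quadrature lower bounds [Vybíral, 2020, Hinrichs et al., 2021].

**Lemma 4.** *Any estimate $\hat\theta$ based on $N$ adaptive evaluations of $P$ on the unit sphere satisfies $\mathbb P(\|\hat\theta-\theta\|\ge\sqrt d/2)\ge1/12$.*

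*Proof.* First fix unit vectors $\omega_1,\dots,\omega_N$ and coefficients $b_j\in\mathbb R^d$. The square matrix
$$A=\sum_{j=1}^N(b_j\otimes\omega_j^{\otimes m})(\omega_j^{\otimes(m+1)})^\top$$
has rank at most $N$ and trace $\sum_jb_j\cdot\omega_j$. Put $y=\sqrt\lambda\operatorname{tr}A$. Every square matrix $X$ satisfies $(\operatorname{tr}X)^2\le\operatorname{rank}(X)\|X\|_F^2$, so
$$\mathbb E\Big\|\theta-\sum_jb_jP(\omega_j)\Big\|^2=\Big\|I_d-\sqrt\lambda\sum_jb_j\omega_j^\top\Big\|_F^2+\|A\|_F^2\ge\frac{(d-y)^2+y^2}d\ge\frac d2 .$$
Gaussian conditional means are linear. Thus, for every fixed design, the conditional covariance of $\theta$ has trace at least $d/2$.

In an adaptive design, each point is determined by the seed and earlier answers. Conditioning successively gives the same Gaussian posterior as for the fixed design at the realized points. Given the observations, $Z=\hat\theta-\theta$ is therefore Gaussian with $\mathbb E\|Z\|^2\ge d/2$. Every Gaussian vector satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$, and the Paley–Zygmund inequality concludes. □

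*Proof of Theorem 1(b). Step 1: reduction.* Let $Q$ be the supremum of the expected number of queries over $\mathcal F_\kappa(x)$, which we may assume finite. Flat steps belong to the class, so Theorem 2(a) gives
$$Q\ge d\log_2\frac1{4\varepsilon}\ge\max\Big\{d,\ \frac d3\log_2\frac1\varepsilon\Big\}.$$
It remains to prove $Q\ge c_\gamma n^2k^2/\varepsilon^2$ for $k>0$. Take $N=\lceil100Q\rceil$ and $m=2\gamma$. Let $c_1\le1$ be an absolute constant chosen below.

If $(\ell/d)^m>c_1\lambda$, then $N>c_1d(d/\ell)^m\ge c_\gamma n^{1+2\gamma}\ge c_\gamma n^2k^2/\varepsilon^2$, and we are done. Otherwise, the inner product $\zeta$ of two independent uniform unit vectors in $\mathbb R^d$ satisfies
$$\mathbb E\zeta^2=\frac1d,\qquad\mathbb E\zeta^{\ell+1}\le\frac{\ell!!}{d^{m+1}}\le\frac{\ell^m}{d^{m+1}}\le\frac{c_1\lambda}d.\tag{15}$$

*Step 2: the surface.* Fix a smooth cutoff $\chi:\mathbb R\to[0,1]$, supported in $[1/4,4]$ and equal to $1$ on $[1/2,2]$. For $u=(v,t)\in\mathbb R^d\times\mathbb R$, set
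$$h(v)=a\,\chi(\|v\|/\sqrt d)\,P(v/\|v\|),\qquad f(x+\sigma u)=\mathbf 1\{t>h(v)\},$$
with $h(0)=0$ and $a>0$ chosen below.

Let $\|W\|$ be the supremum of $\langle W,y_1\otimes\dots\otimes y_\ell\rangle$ over unit vectors $y_i$. The increments of this process have variance at most $\ell\sum_i\|y_i-y_i'\|^2$. These are the increment variances of $\sqrt\ell\sum_ig_i\cdot y_i$, for independent standard Gaussians $g_i$. The Sudakov–Fernique comparison thus gives $\mathbb E\|W\|\le\ell^{3/2}\sqrt d$.

By Markov's inequality, with probability at least $0.99$, $P$ and its first two derivatives have operator norm at most $C_\gamma\sqrt d$ on the unit sphere. On $1/4\le\|y\|\le4$, the first two derivatives of $\|y\|$ and $y/\|y\|$ have absolutely bounded operator norms. The chain rule with $y=v/\sqrt d$ then gives $\|\nabla^2h\|\le C_\gamma a/\sqrt d$ everywhere.

Choose $a=c_\gamma k\sqrt d$ so that this bound is at most $k$. Since $h$ vanishes near $0$, the guard $\sigma(t-h(v))$ shows that $f\in\mathcal F_\kappa(x)$, with $J=1$, with probability at least $0.99$. Since $k\sqrt d\le1$, we can also make $a$ smaller than any prescribed absolute constant.

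*Step 3: the gradient reveals the tilt.* The first $d$ coordinates of $-\sigma\nabla f_p(x)$ are $T=\mathbb E_v[v\,\Phi(h(v))]$. Write $\Phi(s)=\frac12+\phi(0)s+\Psi(s)$, where $\Psi$ is odd and $|\Psi(s)|\le|s|^3$. Then $T=\beta\theta+T_1+T_2$, where $T_1$ is the contribution of $W$ to the linear term, $T_2=\mathbb E_v[v\Psi(h(v))]$, and
$$\beta=\frac{\phi(0)a\sqrt\lambda}d\,\mathbb E\big[\|v\|\chi(\|v\|/\sqrt d)\big],\qquad\beta^2d\ge ca^2\lambda .$$

We expand squared norms using independent Gaussians $v,v'$. Their directions have inner product $\zeta$, independent of their norms, and $\mathbb E[\|v\|\|v'\|]\le d$. By (15),
$$\mathbb E\|T_1\|^2\le a^2d\,\mathbb E\zeta^{\ell+1}\le c_1a^2\lambda.$$

For fixed $v,v'$, the variables $h(v),h(v')$ are centered and jointly Gaussian, with variances at most $2a^2$. If neither vanishes identically, their correlation is $(\lambda\zeta+\zeta^\ell)/(1+\lambda)$. Applying square-integrable functions separately to two jointly Gaussian variables cannot increase their absolute correlation [Gebelein, 1941]. Since $\Psi(h(v))$ is centered with second moment at most $120a^6$,
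$$\mathbb E\|T_2\|^2\le120a^6d\,\mathbb E[\lambda\zeta^2+\zeta^{\ell+1}]\le240a^6\lambda .$$
For $c_1$ and $a$ below suitable absolute constants, $\mathbb E\|T_1+T_2\|^2\le\beta^2d/1600$. Hence $\|T-\beta\theta\|\le\beta\sqrt d/4$ with probability at least $0.99$.

*Step 4: conclusion.* Each query to $f$ can be answered from one evaluation of $P$ on the sphere. Stop the estimator if it asks for more than $N$ queries, and return zero in that case. By Markov's inequality, the probability that $f$ is in the class and the estimator is stopped is at most $0.01$.

Let $\hat T$ be the resulting estimate of $T$, and apply Lemma 4 to $\hat T/\beta$. With probability at least $\frac1{12}-0.03>\frac1{20}$, the function is in the class, the estimator finishes, and $\|\hat T-T\|\ge\beta\sqrt d/4$. The accuracy assumption therefore implies
$$\varepsilon^2\ge\frac{\beta^2d}{320}\ge\frac{c\,a^2d}N\ge\frac{c_\gamma k^2d^2}N .$$
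As $N\le101Q$ and $d\ge n/2$, the result follows. □

## D Proofs for Section 4.2

*Proof of Theorem 3. Construction.* Take $\delta=\sigma$ and $F_\sigma(u)=f(x+\sigma u)$. Let $\mathcal G$ be the set of integer points with all coordinates at most $n/\varsigma+1$ in absolute value.

For each ordered pair of distinct points $y,y'\in\mathcal G$, mark $u$ if $F_\sigma(u)>(F_\sigma(y)+F_\sigma(y'))/2$. Bisect $[y,y']$ to length at most $\rho\eta/8$. A marked midpoint replaces the endpoint on the side of $y'$, and an unmarked one replaces the other endpoint. Run Stage 3 at the final endpoint on the side of $y$. This produces a list $\mathcal E$ of $L=|\mathcal G|(|\mathcal G|-1)$ unit vectors.

Put $\varrho(u)=\min_{e\in\mathcal E}|e\cdot u|$. In each open cell $U$ of the arrangement $\{e^\perp:e\in\mathcal E\}$, query a unit vector $u_U$ that maximizes $\varrho$. Define $\widehat F=F_\sigma(u_U)$ on $U$.

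Draw $u_1,\dots,u_M$ independently from the uniform mixture of the Stage 5 distributions with $t_0=0$ and $\hat\nu\in\mathcal E$. Let $\bar w$ be the ratio of the Gaussian density to the mixture density. Then $\bar w(u)\le\min\{2,Lw(e\cdot u)\}$ for every $e\in\mathcal E$. Return
$$\frac1\sigma\mathbb E[u\widehat F(u)]+\frac1{M\sigma}\sum_{i=1}^M\bar w(u_i)\,u_i\,(F_\sigma-\widehat F)(u_i).$$
The first term is (2) for known surfaces and needs no further queries. The estimator is unbiased by (1). There are at most $2^L$ cells, so the query bound holds.

*Step 1: every relevant normal is found.* Rescale the guards as in Appendix A, and put $\nu_i=\nabla\psi_i(0)$ and $a_s=f_s(x)$. For each sign pattern $s$, the system $\nu_i\cdot y=s_i\sqrt n$ has a solution of norm at most $n/\varsigma$. Rounding moves it by at most $\sqrt n/2$. Hence $\mathcal G$ meets every open cone $\{y:s_i\nu_i\cdot y>0\text{ for all }i\}$.

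Call $i$ *active* if $a_s$ depends on $s_i$. For such an $i$, choose patterns $s,s'$ that differ only at $i$, with $a_s<a_{s'}$, and grid points $y,y'$ in their cones. For small $\sigma$, only these two patterns occur in a fixed neighborhood of $[y,y']$, and marking distinguishes them. The estimate (11) applies to $s_i'\psi_i$. By Lemma 1, some $e^{(i)}\in\mathcal E$ lies within $O(\sigma)$ of $s_i'\nu_i$.

Consequently there are constants $A,r_0>0$, depending on $f$, $n$ and $\varsigma$, such that for small $\sigma$ and every active $i$,
$$|s_i'\psi_i(u)-e^{(i)}\cdot u|\le A\sigma(1+\|u\|^2)\qquad(\|u\|\le r_0/\sigma).\tag{16}$$

*Step 2: the residual.* Suppose $u\in U$, $\|u\|\le r_0/\sigma$ and $\varrho(u)>A\sigma(1+\|u\|^2)$. Then $\varrho(u_U)\ge\varrho(u)/\|u\|>2A\sigma$. By (16), every active guard has the same sign at $u$ and at $u_U$. Since the pieces are Lipschitz, $(F_\sigma-\widehat F)(u)=O(\sigma(1+\|u\|))$.

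The remaining points with $\|u\|\le r_0/\sigma$ lie in the $L$ sets $\{|e\cdot u|\le A\sigma(1+\|u\|^2)\}$, where $F_\sigma-\widehat F=O(1)$. Apply Lemma 2 to each set, with $Y=(1+A)(1+\|v\|^2)$. The region $\|u\|>r_0/\sigma$ contributes an exponentially small amount, by polynomial growth. Altogether,
$$\mathbb E\big[\bar w(u)\|u\|^2(F_\sigma-\widehat F)(u)^2\big]=O(\sigma^2).$$
Dividing by $M\sigma^2$ gives variance $O(1/M)$. □
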